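\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\title{Matrix Splitting Beyond the $1/k^2$ Barrier\\ for Composite Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a convex quadratic plus a separable nonsmooth convex function is a basic task in imaging, learning and mechanics. The matrix splitting method of Yuan, Zheng and Ghanem solves it by over-relaxed Gauss--Seidel sweeps, and they asked whether momentum can make it faster. We show that the speed-ups from over-relaxation and from momentum compound, for every such nonsmooth term. Write the Hessian as $A=R+R^T$ with $R$ lower triangular, and take any $\ell,\eta\ge0$ with $RR^T\preceq \ell A+\eta^2I$. One proximal forward sweep and one linear backward sweep per iteration give the error $O(\ell/k^4+\eta/k^2)$. For Dirichlet grid Laplacians and other structured matrices $\eta=0$, so the rate is $O(1/k^4)$ and the iteration count grows as the \emph{fourth} root of the condition number. We prove a matching lower bound for all deterministic methods based on forward and backward sweeps, on every class of matrices defined by such inequalities. It holds already for linear systems. Finally, we extend the fourth-root rate to non-quadratic elliptic energies with rough coefficients on unstructured meshes.
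\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\ f(x)\triangleq q(x)+h(x),\qquad q(x)=\tfrac12x^TAx+b^Tx,\qquad h(x)=\sum_{i=1}^nh_i(x_i),
\end{equation}
where $A$ is symmetric positive semidefinite and each $h_i$ is closed, proper and convex. Nonnegative least squares, the lasso and obstacle problems have this form. So do image models with a quadratic smoothness term and a convex data term at each pixel.

The standard solver is the accelerated proximal gradient method \cite{nesterov,fista}. Its error after $k$ iterations is $O(1/k^2)$, and it needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations when $A$ has condition number $\kappa$. These orders are optimal for gradient methods, and the exact optimal distance bound is now known \cite{proxitem}.

The Matrix Splitting Method (MSM) \cite{msm} replaces the proximal step by a \emph{triangle proximal operator}. This is one sweep of successive over-relaxation (SOR) with a one-dimensional proximal problem at each coordinate, and it generalizes projected SOR \cite{cryer,luotseng}. The rates proved for it in \cite{msm,gmsa} are unaccelerated, and \cite{msm} leaves acceleration by momentum or extrapolation as its first open direction. Park \cite{park} recently determined the sharp contraction factor of a single sweep.

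Linear algebra suggests that one should hope for more than $1/k^2$. When $h=0$ and $A$ is a grid Laplacian, over-relaxation takes one square root of $\kappa$, and Chebyshev or conjugate gradient acceleration of symmetric SOR (SSOR) takes a second \cite{sheldon,young,axelsson,samarskii}. This argument does not carry over directly to (\ref{eq:main}). The SSOR preconditioner is not diagonal, so a proximal step in its metric is another coupled problem of the form (\ref{eq:main}). Li, Sun and Toh \cite{sgs} compute that step exactly when $h$ acts on one block only. We show that the step need not be computed at all: the triangle proximal operator returns a different point, but one that satisfies the same inequality.

Our work is also related to accelerated coordinate descent, both cyclic \cite{becktet,chambollepock,acoder} and randomized \cite{apcg}. On a grid Laplacian, the guarantees of these methods remain of order $1/k^2$ and $\sqrt\kappa$, counted in passes. Specialized solvers exist for particular terms $h$. Multigrid for obstacle problems \cite{graser} is fast in practice, although the sharp global bounds for the standard variants depend on the mesh \cite{park}. For graph Laplacians with scalar lower bounds, the randomized algorithm of \cite{cpw} runs in near-linear time, which is asymptotically faster than ours in that case. Our method is deterministic, assumes no sign pattern in $A$, and uses each $h_i$ only through its proximal operator.

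To state the results, write $A=L+D+L^T$ with $D$ diagonal and $L$ strictly lower triangular. Let $R=L+D/2$, so that $A=R+R^T$. We call a nonzero pair $\ell,\eta\ge0$ \emph{admissible} for $A$ if
\begin{equation}\label{eq:adm}
RR^T\preceq\ell A+\eta^2I,\qquad\text{or equivalently}\qquad\|R-\ell I\|^2\le\ell^2+\eta^2 .
\end{equation}
The case $\eta=0$ is the hypothesis of the classical linear theory \cite{samarskii}. Every nonzero $A$ has the pair $(0,\|R\|)$, and $\|R\|=O(\|A\|\log n)$ \cite{trunc}.

\medskip\noindent\textbf{Contributions.}
\textbf{(a)} We give an accelerated MSM whose error is $O(\ell/k^4+\eta/k^2)\|x^0-x^*\|^2$ for every admissible pair and every $h$ (Theorem \ref{thm:four}). If $A\succeq\sigma I$, it needs $O\big((1+(\ell/\sigma)^{1/4}+(\eta/\sigma)^{1/2})\log(1/\epsilon)\big)$ iterations (Theorem \ref{thm:linear}).
\textbf{(b)} We prove that both bounds are optimal up to absolute constants, even after minimizing over an arbitrary family of admissible pairs (Theorem \ref{thm:lower}). In particular, the classical exponent $1/4$ for linear systems is optimal for sweep methods. We know of no earlier proof of this.
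\textbf{(c)} We construct a sparse splitting that attains the fourth-root rate for uniformly elliptic convex energies on arbitrary quasi-uniform meshes (Theorem \ref{thm:mesh}).

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Nonsmooth term & Error & Passes per digit\\
\midrule
MSM \cite{msm,gmsa} & separable & $O(1/k)$ & $O(\kappa)$\\
Accelerated gradient or coordinate \cite{fista,apcg,acoder} & separable & $O(1/k^2)$ & $O(\kappa^{1/2})$\\
SSOR with Chebyshev or CG \cite{young,axelsson} & none & -- & $O(\kappa^{1/4})$\\
This paper & separable & $O(1/k^4)$ & $O(\kappa^{1/4})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for (\ref{eq:main}) when $A$ is a Dirichlet grid Laplacian. Constants do not depend on the grid size.}
\end{table}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^TMx$. Superscripts on vectors count iterations. A minimizer of $f$ is denoted by $x^*$, and $f^*=f(x^*)$.

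\section{Proposed Accelerated Matrix Splitting Method}

Iteration $k$ has four parameters: a lower triangular matrix $B_k$ with positive diagonal, a symmetric matrix $W_k\succ0$, a momentum weight $\alpha_k\in(0,1]$ and a regularization weight $\mu_k\ge0$.

\medskip\noindent\textbf{Algorithm 1.} Choose $x^0$ and set $z^0=x^0$. For $k=0,1,\dots$ compute
\begin{align}
&y^k=(x^k+\alpha_kz^k)/(1+\alpha_k),\label{eq:y}\\
&x^{k+1}\ \text{ from }\ 0\in B_k(x^{k+1}-y^k)+\nabla q(y^k)+\mu_k(y^k-x^0)+\partial h(x^{k+1}),\label{eq:fwd}\\
&v^k\ \text{ from }\ B_k^Tv^k=W_k(x^{k+1}-y^k),\label{eq:bwd}\\
&z^{k+1}=(1-\alpha_k)z^k+\alpha_ky^k+v^k/\alpha_k.\label{eq:z}
\end{align}

Steps (\ref{eq:y}) and (\ref{eq:z}) are Nesterov's scheme for strongly convex functions \cite{nesterov}. Correcting a forward sweep by a back substitution, as in (\ref{eq:bwd}), is an idea used for multi-block ADMM in \cite{hty}. The decreasing weights $\mu_k$ used below are a single-loop form of the regularization in \cite{azh}.

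\subsection{Computing One Iteration}

Step (\ref{eq:fwd}) is the triangle proximal operator, and the elimination procedure of \cite{msm} evaluates it exactly. With $B=B_k$ and $c=\nabla q(y^k)+\mu_k(y^k-x^0)-By^k$, one computes for $j=1,\dots,n$
\[
x^{k+1}_j=\arg\min_t\ \tfrac12B_{jj}t^2+\Big(c_j+\sum_{i<j}B_{ji}x_i^{k+1}\Big)t+h_j(t).
\]
Step (\ref{eq:bwd}) is linear and does not involve $h$.

The splitting of \cite{msm} is $B=L+(D+\theta I)/\omega$. Our main choice is $B=R+\delta I$, which corresponds to $\omega=2$ and $\theta=2\delta$, with $W$ a multiple of $I$. When $D=I$, this is ordinary SOR with $\omega=2/(1+2\delta)$. An iteration then costs $n$ one-dimensional proximal problems and $O(n+\mathrm{nnz}(A))$ operations.

\subsection{Convergence Analysis}

We define
\begin{gather*}
F_k(u)=f(u)+\tfrac{\mu_k}{2}\|u-x^0\|^2,\qquad M_k=B_kW_k^{-1}B_k^T,\qquad N_k=\alpha_k^2M_k,\\
V_k(u,y)=q(u)-q(y)-\la\nabla q(y),u-y\ra+\tfrac{\mu_k}{2}\|u-y\|^2 .
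\end{gather*}
For quadratic $q$ we have $V_k(u,y)=\frac12\|u-y\|^2_{A+\mu_kI}$. The next two lemmas hold for any differentiable convex $q$ such that
\begin{equation}\label{eq:upper}
V_k(u,y)\le\tfrac12\|u-y\|^2_{B_k+B_k^T-W_k}\qquad\text{for all }u,y .
\end{equation}
The first says that a forward sweep satisfies the inequality of a proximal gradient step in the symmetric metric $M_k$.

\begin{lemma}\label{lem:sweep}
Assume (\ref{eq:upper}) and let $g^k=B_k(y^k-x^{k+1})$. For all $u$,
\[
F_k(x^{k+1})\le F_k(u)+\la g^k,y^k-u\ra-\tfrac12\|g^k\|^2_{M_k^{-1}}-V_k(u,y^k).
\]
\end{lemma}
\begin{proof}
Drop the index $k$ and write $x^+=x^{k+1}$ and $s=y-x^+$. Let $Q=F-h$ be the smooth part of $F$. By (\ref{eq:fwd}), $g-\nabla Q(y)\in\partial h(x^+)$. Hence
\begin{align*}
h(u)-h(x^+)&\ge\la g-\nabla Q(y),u-x^+\ra,\\
Q(u)-Q(x^+)&=\la\nabla Q(y),u-x^+\ra+V(u,y)-V(x^+,y).
\end{align*}
Add these relations, and use $\la g,s\ra=\frac12s^T(B+B^T)s$ and (\ref{eq:upper}). This gives
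\[
F(u)-F(x^+)\ge\la g,u-y\ra+\tfrac12s^TWs+V(u,y).
\]
Since $g=Bs$ and $M^{-1}=B^{-T}WB^{-1}$, we have $s^TWs=\|g\|^2_{M^{-1}}$.
\end{proof}

\begin{lemma}\label{lem:step}
Assume (\ref{eq:upper}). For all $u$,
\begin{align*}
F_k(x^{k+1})+\tfrac12\|z^{k+1}-u\|^2_{N_k}\le{}&(1-\alpha_k)\Big[F_k(x^k)+\tfrac12\|z^k-u\|^2_{N_k}\Big]\\
&+\alpha_k\Big[F_k(u)+\tfrac12\|y^k-u\|^2_{N_k}-V_k(u,y^k)\Big],
\end{align*}
where the first term on the right is omitted if $\alpha_k=1$.
\end{lemma}
\begin{proof}
Let $w=(1-\alpha)z+\alpha y$. By (\ref{eq:y}), $\alpha w=y-(1-\alpha)x$. Apply Lemma \ref{lem:sweep} at $x$ with weight $1-\alpha$ and at $u$ with weight $\alpha$. As $V(x,y)\ge0$, we obtain
\[
F(x^+)\le(1-\alpha)F(x)+\alpha F(u)+\alpha\la g,w-u\ra-\tfrac12\|g\|^2_{M^{-1}}-\alpha V(u,y).
\]
By (\ref{eq:bwd}), $v=-M^{-1}g$. Thus $z^+=w-M^{-1}g/\alpha$, and
\[
\tfrac12\|z^+-u\|_N^2=\tfrac12\|w-u\|_N^2-\alpha\la g,w-u\ra+\tfrac12\|g\|^2_{M^{-1}}.
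\]
Add the two displays and use $\|w-u\|_N^2\le(1-\alpha)\|z-u\|_N^2+\alpha\|y-u\|_N^2$.
\end{proof}

We first treat constant parameters.

\begin{theorem}[Linear Convergence Rate]\label{thm:linear}
Let $A\succ0$, and let $B$ be lower triangular with $W\triangleq B+B^T-A\succ0$. Let $\rho$ be the spectral radius of the linear SSOR iteration matrix $(I-B^{-T}A)(I-B^{-1}A)$. Run Algorithm 1 with $B_k=B$, $W_k=W$, $\mu_k=0$ and $\alpha_k=\alpha\in(0,\sqrt{1-\rho}\,]$. Then, for every $h$,
\begin{equation}\label{eq:linear}
f(x^k)-f^*\le2(1-\alpha)^k\big(f(x^0)-f^*\big).
\end{equation}
If $A\succeq\sigma I$ with $\sigma>0$ and $(\ell,\eta)$ is admissible, one may take
\[
B=R+\delta I,\qquad\delta=\sqrt{\ell\sigma+\eta^2},\qquad
\frac1\alpha=\Big(\frac12+\frac\delta\sigma\Big)^{1/2}\le1+\Big(\frac\ell\sigma\Big)^{1/4}+\Big(\frac\eta\sigma\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
(i) Condition (\ref{eq:upper}) holds with equality. With $C=A-B$ we have $B=W+C^T$, so $M=A+C^TW^{-1}C\succeq A$. The SSOR matrix equals $I-M^{-1}A$. Therefore $1-\rho=\lambda_{\min}(M^{-1}A)$, and the condition on $\alpha$ is equivalent to $N\preceq A$, that is, to
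\begin{equation}\label{eq:lowercurv}
\tfrac12\|u-y\|_N^2\le V(u,y)\qquad\text{for all }u,y.
\end{equation}
By Lemma \ref{lem:step} with $u=x^*$, the quantity $f(x^k)-f^*+\frac12\|z^k-x^*\|_N^2$ contracts by $1-\alpha$ at each step. Moreover $\frac12\|x^0-x^*\|_N^2\le V(x^0,x^*)\le f(x^0)-f^*$, because $-\nabla q(x^*)\in\partial h(x^*)$. This proves (\ref{eq:linear}).

(ii) For $B=R+\delta I$ we have $W=2\delta I$, and (\ref{eq:adm}) gives
\[
M=\frac{RR^T+\delta A+\delta^2I}{2\delta}\preceq\Big(\frac12+\frac{\ell\sigma+\eta^2+\delta^2}{2\delta\sigma}\Big)A=\Big(\frac12+\frac\delta\sigma\Big)A .\qedhere
\]
\end{proof}

We now remove strong convexity. The relaxation and the momentum must vary together: when $\eta=0$ and $D=I$, the schedule below has $\alpha_k=\Theta(1/k)$ and $\omega_k=2-\Theta(1/k^2)$.

\begin{theorem}[Sublinear Convergence Rate]\label{thm:four}
Let $A\succeq0$ and let $(\ell,\eta)$ be admissible. Set $\alpha_0=1$ and $\alpha_k=5/(k+7)$ for $k\ge1$. Run Algorithm 1 with
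\[
\delta_k=2\ell\alpha_k^2+\eta,\qquad B_k=R+\delta_kI,\qquad W_k=\delta_kI,\qquad\mu_k=2\alpha_k^2\delta_k\ \ (k\ge1),\qquad\mu_0=\mu_1 .
\]
Then, for every $h$, all $x^0,u\in\R^n$ and all $k\ge1$,
\begin{equation}\label{eq:four}
f(x^k)\le f(u)+\Big(\frac{6250\,\ell}{(k+4)^4}+\frac{42\,\eta}{(k+4)^2}\Big)\|u-x^0\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
(i) We check the metrics. For $k\ge1$ we have $\alpha_k^2\le25/64$. Hence $\mu_k\le\frac{25}{32}\delta_k$ for all $k\ge0$. Since $B_k+B_k^T-W_k=A+\delta_kI$, condition (\ref{eq:upper}) holds. Next,
\[
N_k=\frac{\alpha_k^2}{\delta_k}RR^T+\alpha_k^2A+\alpha_k^2\delta_kI,\qquad\frac{\alpha_k^2}{\delta_k}=\frac1{2\ell+\eta/\alpha_k^2}.
\]
All three coefficients are nonincreasing in $k$, and so is $\mu_k$. Thus $N_k\preceq N_{k-1}$ and $F_k\le F_{k-1}$. For $k\ge1$, inequality (\ref{eq:adm}) gives
\begin{equation}\label{eq:Nk}
N_k\preceq\Big(\frac{\ell\alpha_k^2}{\delta_k}+\alpha_k^2\Big)A+\alpha_k^2\Big(\frac{\eta^2}{\delta_k}+\delta_k\Big)I\preceq A+\mu_kI .
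\end{equation}
For $k=0$, it gives $\|R\|\le\ell+\sqrt{\ell^2+\eta^2}\le\delta_0$, and therefore $N_0\preceq A+2\delta_0I$.

(ii) We derive a recursion. Assume $f(u)<\infty$, put $r=\|u-x^0\|$, and for $k\ge1$ let
\[
\Psi_k=F_{k-1}(x^k)-f(u)+\tfrac12\|z^k-u\|^2_{N_{k-1}}\ \ge\ f(x^k)-f(u).
\]
Since $y^0=x^0$, Lemma \ref{lem:step} gives
\[
\Psi_1\le\tfrac{\mu_0}2r^2+\tfrac12\|x^0-u\|^2_{N_0-A-\mu_0I}\le(2\ell+\eta)r^2 .
\]
For $k\ge1$, Lemma \ref{lem:step}, the monotonicity in (i) and (\ref{eq:Nk}) give
\begin{equation}\label{eq:rec}
\Psi_{k+1}\le(1-\alpha_k)\Psi_k+\tfrac12\alpha_k\mu_kr^2=(1-\alpha_k)\Psi_k+(2\ell\alpha_k^5+\eta\alpha_k^3)r^2 .
\end{equation}

(iii) We solve it. Let $S_k=(k+2)(k+3)(k+4)$ and $P_k=S_k(k+5)(k+6)$. For $k\ge1$,
\[
P_{k+1}(1-\alpha_k)=P_k,\qquad2P_{k+1}\alpha_k^5\le6250,\qquad P_{k+1}\alpha_k^3\le125(k+3)(k+4)\le42(S_{k+1}-S_k).
\]
Also $P_1=42S_1=2520$. Multiplying (\ref{eq:rec}) by $P_{k+1}$ and summing, we obtain
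\[
P_k\Psi_k\le(6250\,k\,\ell+42\,S_k\,\eta)r^2 .
\]
Finally, $k/P_k\le(k+4)^{-4}$ and $S_k/P_k\le(k+4)^{-2}$.
\end{proof}

We make two comments. \textbf{(1)} Suppose only that $f(x)-f^*\ge\frac\sigma2\,\mathrm{dist}(x,\arg\min f)^2$ for all $x$. By (\ref{eq:four}), restarting after $O(1+(\ell/\sigma)^{1/4}+(\eta/\sigma)^{1/2})$ iterations halves the error each time. So the complexity in Theorem \ref{thm:linear} also holds under quadratic growth. \textbf{(2)} Extrapolating forward sweeps alone cannot give (\ref{eq:four}). Take $A=\mathrm{tridiag}(-1,2,-1)$, for which $(1,0)$ is admissible, with $h=0$, $b=-e_n$ and $x^0=0$. A forward sweep enlarges a support $\{j,\dots,n\}$ by at most one index. Nesterov's $\Omega(1/k^2)$ argument \cite[Section 2.1.2]{nesterov} therefore applies to every method that forms linear combinations of forward sweeps.

\subsection{Optimality Analysis}

A \emph{sweep method} is any deterministic algorithm that is given $x^0$, $b$, $h$ and $D$, and learns about $L$ only through calls of the following kind. It submits a vector $y$ and parameters $\omega>0$ and $\theta\ge0$. It chooses $B$ to be $L+(D+\theta I)/\omega$ or its transpose, with positive diagonal. It then receives $By$, $B^{-1}y$ and $(B+\partial h)^{-1}(y)$. Computation between calls is unrestricted.

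Proximal gradient methods, MSM with any extrapolation, and SSOR-preconditioned conjugate gradients all use $O(1)$ calls per iteration. Algorithm 1 with $B_k=R+\delta_kI$ uses three.

Let $\PP$ be any nonempty set of pairs, and let $\mathcal A(\PP)$ be the class of positive semidefinite matrices, of all sizes, for which every pair in $\PP$ is admissible. Define
\[
\Delta_k=\inf_{(\ell,\eta)\in\PP}\Big(\frac\ell{k^4}+\frac\eta{k^2}\Big),\qquad
K_\sigma=\inf_{(\ell,\eta)\in\PP}\Big(\big(\ell/\sigma\big)^{1/4}+\big(\eta/\sigma\big)^{1/2}\Big),
\]
and assume $\Delta_1>0$. On this class, Theorems \ref{thm:linear} and \ref{thm:four} give the error $O(\Delta_k)\|x^0-x^*\|^2$ and the complexity $O((1+K_\sigma)\log(1/\epsilon))$.

A naturally ordered chain cannot show that these bounds are optimal, since one sweep crosses all of it. We use a comb, ordered so that a sweep crosses a whole tooth but only one edge of the spine.

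Fix integers $m\ge2$, $j\ge1$ and $1\le T\le j^2$. The comb has nodes $(p,t)$ with $p\in\mathbb Z/2m\mathbb Z$ and $1\le t\le T$. Tooth $p$ is the path $(p,1),\dots,(p,T)$, with edges of weight $2$. The spine is the cycle through the nodes $(p,T)$, with edges of weight $1$. We order the nodes in $2T$ \emph{layers}: first the even teeth at heights $1,2,\dots,T$, then the odd teeth at heights $T,T-1,\dots,1$. Every edge joins two consecutive layers. Let $U$ be the strictly lower triangular part of the weighted adjacency matrix, and set
\[
A_0=aI-U-U^T,\qquad a=4\cos\varphi+\lambda,\qquad\varphi=\frac{\pi}{2T+1},\qquad\lambda=\frac1{j^2T}.
\]

\begin{lemma}\label{lem:comb}
(i) $A_0\succeq\lambda I$. (ii) The pairs $(0,5)$, $(3,4/T)$ and $(13j^2/T,0)$ are admissible for $A_0$. (iii) Let $e$ and $e'$ be the unit vectors of the nodes $(0,T)$ and $(m,T)$. Then
\[
e'^TA_0^{-1}e'=e^TA_0^{-1}e\le\cosh(m/j)\;e'^TA_0^{-1}e .
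\]
\end{lemma}
\begin{proof}
(i) Grouping the nodes by teeth gives $A_0=I\otimes J+\Gamma\otimes e_Te_T^T$. Here $\Gamma\succeq0$ is the Laplacian of the cycle, and $J$ is tridiagonal with off-diagonal entries $-2$ and diagonal $(a,\dots,a,a-2)$. Let $\psi_t=\sin(t\varphi)$. As $\psi_0=0$ and $\psi_{T+1}=\psi_T$, the vector $\psi=(\psi_1,\dots,\psi_T)$ satisfies $J\psi=\lambda\psi$. It is positive, so $\lambda$ is the smallest eigenvalue of $J$ by the Perron--Frobenius theorem.

(ii) All row and column sums of $U$ are at most $2$, so $\|U\|\le2$. The triangle of $A_0$ is $R_0=\frac a2I-U$, and $0<a\le5$. Thus $\|R_0\|\le5$, which gives the first pair. Also,
\[
R_0R_0^T=\tfrac a2A_0-\tfrac{a^2}4I+UU^T\preceq3A_0+4\sin^2\!\varphi\;I\preceq3A_0+10\,T^{-2}I .
\]
This gives the second pair. The third follows from $I\preceq j^2TA_0$ and $T\le j^2$.

(iii) The Schur complement of $A_0$ on the spine is $\Gamma+\gamma I$, where
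\[
0<\gamma=\min\{w^TJw:w_T=1\}\le\lambda\|\psi\|^2/\psi_T^2\le\lambda T=j^{-2}.
\]
Define $\vartheta>0$ by $2\cosh\vartheta=2+\gamma$, so that $\vartheta\le\sqrt\gamma\le1/j$. Direct substitution shows that the entry of $(\Gamma+\gamma I)^{-1}$ at cyclic distance $p\le m$ is
\[
\frac{\cosh((m-p)\vartheta)}{2\sinh\vartheta\,\sinh(m\vartheta)} .
\]
Compare $p=0$ with $p=m$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider a sweep method that makes at most $k\ge1$ calls and outputs $\hat x$.

(i) There is an instance with $A\in\mathcal A(\PP)$, $h=0$ and $x^0=0\ne x^*$ such that
\[
f(\hat x)-f^*\ge\frac{\Delta_k}{1500}\,\|x^0-x^*\|^2 .
\]

(ii) If $K_\sigma\ge15$, there is an instance with $A\in\mathcal A(\PP)$, $A\succeq\sigma I$, $h=0$ and $x^0=0\ne x^*$ such that
\[
f(\hat x)-f^*\ge e^{-120k/K_\sigma}\big(f(x^0)-f^*\big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a comb in the class.} Fix an integer $j\ge1$. Since $\Delta_1/j^4\le\Delta_j\le\Delta_1/j^2$, the integer $T=\lceil\Delta_1/(j^2\Delta_j)\rceil$ lies in $[1,j^2]$ and is at most $2\Delta_1/(j^2\Delta_j)$. Take the comb with this $T$ and $m=k+1$, and let $c=\Delta_1/26$. By Lemma \ref{lem:comb}(i),
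\begin{equation}\label{eq:strong}
cA_0\succeq(\Delta_j/52)\,I .
\end{equation}
Every $(\ell,\eta)\in\PP$ satisfies $\ell/j^2+\eta\ge26c/T$ and $\ell+\eta\ge26c$. Hence either $\ell\ge13cj^2/T$, or $\eta\ge13c$, or both $\ell\ge13c$ and $\eta\ge13c/T$. In each case $(\ell,\eta)$ dominates $c$ times one of the pairs in Lemma \ref{lem:comb}(ii). So $cA_0\in\mathcal A(\PP)$.

\emph{Step 2: hiding the comb.} We use Nemirovsky's rotation argument \cite{nemirovsky} within each layer. Let $\hat A$ be the direct sum of $k+2$ copies of $cA_0$, numbered $0,\dots,k+1$, with all nodes ordered by layer. Regard $e$ and $e'$ as vectors in copy $0$. The instance is
\[
A=O\hat AO^T,\qquad b=-Oe,\qquad h=0,
\]
where $O$ is orthogonal and block diagonal with respect to the layers. Each diagonal block of $\hat A$ is $caI$. Therefore $D=caI$ and $L=O\hat LO^T$, where $\hat L$ is the strictly lower part of $\hat A$. It follows that $A\in\mathcal A(\PP)$, that $A$ inherits (\ref{eq:strong}), and that every call uses a matrix $B=O\hat BO^T$, with $\hat B$ the corresponding matrix for $\hat A$.

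A nonzero off-diagonal entry of $\hat B$ or $\hat B^{-1}$ requires a path that is monotone in the layer order. Such a path stays in one copy and contains at most one spine edge.

Let $I_i$ consist of copies $1,\dots,i$ together with the teeth of copy $0$ at cyclic distance at most $i$ from tooth $0$. We fix the columns of $O$ as the method runs, so that those indexed by $I_i$ are fixed after $i$ calls. The columns in $I_0$ are chosen first, and they determine $b$.

Let $y$ be the vector in call $i+1$. In each layer, take the component of $y$ orthogonal to the fixed columns. If it is nonzero, normalize it and assign it to a node of copy $i+1$ in that layer. Then fix the other columns in $I_{i+1}$ arbitrarily, subject to orthonormality within layers. For every completion of $O$, the vector $O^Ty$ is supported on $I_i$ and copy $i+1$. So $\hat B^{\pm1}O^Ty$ is supported on $I_{i+1}$, and the answers do not depend on the columns that are still free.

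Treat the output $\hat x$ in the same way, using copy $k+1$, and complete $O$. In copy $0$, the vector $O^T\hat x$ is supported on teeth at distance at most $k<m$. Hence $e'^TO^T\hat x=0$.

\emph{Step 3: the error.} We have $O^Tx^*=\hat A^{-1}e$ and $f(0)-f^*=\frac12e^T\hat A^{-1}e$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:comb}(iii),
\begin{equation}\label{eq:gap}
f(\hat x)-f^*=\tfrac12\|O^T(\hat x-x^*)\|^2_{\hat A}\ge\frac{(e'^T\hat A^{-1}e)^2}{2\,e'^T\hat A^{-1}e'}\ge\frac{f(0)-f^*}{\cosh^2((k+1)/j)} .
\end{equation}

For (i), take $j=k$. By (\ref{eq:strong}), $f(0)-f^*\ge\Delta_k\|x^*\|^2/104$, and $104\cosh^22<1500$.

For (ii), take $j=\lfloor K_\sigma/15\rfloor\ge K_\sigma/30$. Each pair in $\PP$ has $\ell\ge(7.5j)^4\sigma$ or $\eta\ge(7.5j)^2\sigma$. Thus $\Delta_j\ge52\sigma$, and $A\succeq\sigma I$ by (\ref{eq:strong}). The last denominator in (\ref{eq:gap}) is at most $e^{4k/j}\le e^{120k/K_\sigma}$.
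\end{proof}

For $\PP=\{(\ell,0)\}$, the optimal error is therefore $\Theta(\ell/k^4)\|x^0-x^*\|^2$, and for large $\ell/\sigma$ the optimal complexity is $\Theta((\ell/\sigma)^{1/4}\log(1/\epsilon))$. The hard instances have $h=0$. So on every class $\mathcal A(\PP)$, a separable convex term costs at most a constant factor more than a linear system.

\section{Extensions}

\subsection{When $x$ is a Matrix}

Let $x$ be a matrix with rows $x_i$, and let each $h_i$ be a convex function of a whole row. This covers group norms and simplex constraints. Step (\ref{eq:fwd}) then evaluates one proximal operator per row. With the trace inner product, Lemmas \ref{lem:sweep} and \ref{lem:step} and Theorems \ref{thm:linear} and \ref{thm:four} hold with the same proofs and constants.

\subsection{When $q$ is not Quadratic}\label{sec:nonquad}

The derivation of (\ref{eq:linear}) used only (\ref{eq:upper}) and (\ref{eq:lowercurv}). It is therefore valid for every differentiable convex $q$ and constant parameters $B,W,\alpha$ that satisfy these two conditions with $\mu_k=0$.

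Theorem \ref{thm:four} extends as well. Add to the quadratic any convex function with a $\Lambda$-Lipschitz gradient, such as a non-separable data term, and replace $\eta$ by $\eta+5\Lambda$. Then $\Lambda+\mu_k\le(\frac15+\frac{25}{32})\delta_k\le\delta_k$, so (\ref{eq:upper}) holds. The rest of the proof needs only $V_k(u,y)\ge\frac12\|u-y\|^2_{A+\mu_kI}$. The error is $O(\ell/k^4+(\eta+\Lambda)/k^2)\|x^0-x^*\|^2$.

\subsection{When the Mesh is Unstructured}

With rough coefficients, irregular meshes or natural boundary conditions, the triangle of $A$ need not satisfy (\ref{eq:adm}) with useful constants. However, $B$ does not have to be taken from $A$.

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz polyhedron with a conforming, shape-regular, quasi-uniform simplicial mesh of maximal diameter $\tau\le1$. Let $u_x$ be the piecewise linear function with scalar or vector values $x_1,\dots,x_n$ at the vertices. Assume that $q$ is differentiable and that, for some $c_2\ge c_1>0$,
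\begin{equation}\label{eq:elliptic}
c_1\|u_x-u_y\|^2_{H^1}\le q(x)-q(y)-\la\nabla q(y),x-y\ra\le c_2\|u_x-u_y\|^2_{H^1}\qquad\text{for all }x,y .
\end{equation}
This includes coercive problems of linear elasticity and nonlinear diffusion with discontinuous coefficients. Dirichlet data can be imposed through the $h_i$; adding to $q$ a quadratic boundary penalty that vanishes on the feasible set then supplies coercivity. The condition number is of order $\tau^{-2}$, so the accelerated proximal gradient bound is $O(\tau^{-1})$ iterations per digit.

\begin{theorem}[Fourth-Root Rate on General Meshes]\label{thm:mesh}
Assume (\ref{eq:elliptic}). There are an ordering of the vertices, a lower triangular $B$ with at most $(d+1)n$ nonzero entries, and a diagonal $W$, such that Algorithm 1 with $\mu_k=0$ and $\alpha_k=c\sqrt\tau$ satisfies
\[
f(x^k)-f^*\le2(1-c\sqrt\tau)^k\big(f(x^0)-f^*\big)
\]
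for every $h$. The constant $c\in(0,1]$ depends only on $\Omega$, $c_2/c_1$ and the regularity constants of the mesh.
\end{theorem}
\begin{proof}
The symbols $\lesssim$, $\simeq$ and $O(\cdot)$ hide constants of this kind. Let $G(x)=\sum\|x_i-x_j\|^2$, summed over the mesh edges, and let $H(x)=G(x)+\tau^2\|x\|^2$. Then $H(x)\simeq\tau^{2-d}\|u_x\|^2_{H^1}$. After rescaling $f$, we may assume $V(x,y)\simeq H(x-y)$.

We use two standard properties of Lipschitz domains. First, any two points are joined within $\bar\Omega$ by a curve of length comparable to their distance. So vertices at distance $O(\tau)$ are joined by $O(1)$ mesh edges. Second, the integral of $\|u\|^2$ over a boundary strip of width $O(\tau)$ is $O(\tau)\|u\|^2_{H^1}$. So
\begin{equation}\label{eq:strip}
\sum_{i\text{ within }O(\tau)\text{ of }\partial\Omega}\|x_i\|^2\lesssim\tau^{1-d}\|u_x\|^2_{H^1}\simeq\tau^{-1}H(x).
\end{equation}

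(i) We construct an acyclic flow through the vertices. Tile $\R^d$ by half-open cubes of side $3\tau$. Each cube contains $O(1)$ vertices, and a cube whose center lies in $\bar\Omega$ contains at least one. Order the cubes lexicographically, and order the vertices within each cube arbitrarily. Put $U_{i+1,i}=d$ if vertices $i$ and $i+1$ lie in the same cube. Put $U_{ji}=1$ if $i$ is the last vertex of a cube and $j$ is the first vertex of the next cube in one of the $d$ coordinate directions. All other entries are zero.

The matrix $U$ is strictly lower triangular, and its row and column sums are at most $d$. Let
\[
o_i=d-\sum_jU_{ji},\qquad E=\mathrm{diag}\Big(o_i+d-\sum_jU_{ij}\Big),\qquad\tilde R=dI-U .
\]
The integer $E_{ii}$ is nonzero only if the cube of $i$ shares a face with an empty cube. In that case $i$ is within $O(\tau)$ of $\partial\Omega$, so (\ref{eq:strip}) gives $\|x\|_E^2\lesssim\tau^{-1}H(x)$. Moreover,
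\[
\|x\|^2_{\tilde R+\tilde R^T}=\tilde G(x)+\|x\|_E^2,\qquad\tilde G(x)\triangleq\sum_{i,j}U_{ji}\|x_i-x_j\|^2 .
\]

(ii) We compare the two graphs by routing edges along short paths, as in \cite{support}. Each edge of $U$ has length $O(\tau)$ and can be routed along $O(1)$ mesh edges.

Conversely, the cubes containing the ends of a mesh edge are joined by at most $d$ coordinate steps. If no cube on this route is empty, the ends are joined by $O(1)$ edges of $U$. Otherwise, follow the route from each end up to the first empty cube. This joins each end, by $O(1)$ edges of $U$, to a vertex with $E_{ii}\ge1$.

All these paths have diameter $O(\tau)$, so each edge or vertex is used $O(1)$ times. By the Cauchy--Schwarz inequality,
\[
\tilde G(x)\lesssim G(x)\lesssim\tilde G(x)+\|x\|_E^2 .
\]

(iii) By (ii) and $\tau^2\le\tau$, there is $c_3=O(1)$ with $V(x,y)\le\frac{c_3}2\|x-y\|^2_{\tilde R+\tilde R^T+\tau I}$. Set
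\[
B=c_3(\tilde R+E+\tau I),\qquad W=c_3(E+\tau I).
\]
Then $B+B^T-W=c_3(\tilde R+\tilde R^T+E+\tau I)$, so (\ref{eq:upper}) holds. Next,
\[
(B^Tx)_i/c_3=\sum_jU_{ji}(x_i-x_j)+(o_i+E_{ii}+\tau)x_i .
\]
Since $\sum_jU_{ji}\le d$ and $o_i\le E_{ii}$, we obtain
\[
\|x\|_M^2=\|B^Tx\|^2_{W^{-1}}\le c_3\Big(\frac{2d}\tau\,\tilde G(x)+8\|x\|_E^2+8\tau\|x\|^2\Big)\lesssim\tau^{-1}H(x).
\]
Hence (\ref{eq:lowercurv}) holds for $\alpha=c\sqrt\tau$ with $c$ small enough, and Section \ref{sec:nonquad} completes the proof.
\end{proof}

\section{Examples}

We now compute admissible pairs for three families. In each of them $h$ is arbitrary, and a nonnegative diagonal term added to $A$ can be absorbed into $h$.

\subsection{Grid Laplacians}

Suppose $D\succ0$ and, for each $i$, both $\sum_{j<i}|A_{ij}|$ and $\sum_{j>i}|A_{ij}|$ are at most $A_{ii}/2$. The Cauchy--Schwarz inequality gives $\|D^{-1/2}LD^{-1/2}\|\le\frac12$, which is equivalent to $RD^{-1}R^T\preceq\frac12A$. So $(\frac12\max_iA_{ii},\,0)$ is admissible, and Theorem \ref{thm:four} needs no eigenvalue computation.

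In particular, the Dirichlet Laplacian of any finite subset of $\mathbb Z^d$ in lexicographic order has the pair $(d,0)$. On a $1023\times1023$ grid, the factor $1-\alpha$ in Theorem \ref{thm:linear} is about $1-1/18$. The factor $1-1/\sqrt\kappa$ of the accelerated proximal gradient method is about $1-1/652$.

\subsection{General Stencils}

Let $A$ be the restriction of a real even stencil $(a_p)$ to a finite subset of $\mathbb Z^d$ in lexicographic order. The signs of the $a_p$ are arbitrary. Assume that $\sum_p|p||a_p|<\infty$ and that the symbol satisfies $\hat a(\xi)\ge c|\xi|^{2\nu}$ on $[-\pi,\pi]^d$, for some $c>0$ and $\nu\ge1$.

The matrix $R$ is a principal submatrix of the convolution with symbol $\hat r(\xi)=a_0/2+\sum_{p>0}a_pe^{-\mathrm ip\cdot\xi}$. By the norm form of (\ref{eq:adm}), a pair is admissible whenever $|\hat r|^2\le\ell\hat a+\eta^2$ pointwise. Since $\mathrm{Re}\,\hat r=\hat a/2$ and $\mathrm{Im}\,\hat r=O(|\xi|)$, we have
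\[
|\hat r|^2\le C\hat a^{1/\nu}\le C\big(t^{1/\nu-1}\hat a+t^{1/\nu}\big)\qquad\text{for every }t>0 .
\]
For $\nu=1$ the pair $(C,0)$ is admissible. In general, for a run of $k$ iterations take $t=k^{-4\nu/(2\nu-1)}$. Theorem \ref{thm:four} gives
\[
f(x^k)-f^*=O\big(k^{-4\nu/(2\nu-1)}\big)\|x^0-x^*\|^2,
\]
uniformly in the subset. The exponent always exceeds $2$, and it equals $8/3$ for the thin-plate stencil. By Theorem \ref{thm:lower}, it is optimal on the class of matrices that share these admissible pairs.

\subsection{Dense Correlated Designs}

Let $A_{ij}=\beta^{|i-j|}$ with $0<\beta<1$, a standard covariance model in sparse regression. Here
\[
\hat a=\frac{1-\beta^2}{|1-\beta e^{\mathrm i\xi}|^2},\qquad|\hat r|^2=\frac{|1+\beta e^{\mathrm i\xi}|^2}{4\,|1-\beta e^{\mathrm i\xi}|^2}\le\frac{1+\beta}{4(1-\beta)}\,\hat a .
\]
So $\eta=0$ is possible for a dense matrix with positive entries. With $\sigma=(1-\beta)/(1+\beta)$, Theorem \ref{thm:linear} gives $O((1-\beta)^{-1/2})$ iterations per digit. The accelerated proximal gradient bound is $O((1-\beta)^{-1})$. Our deterministic sweeps match the order that \cite{apcg} obtains here by randomization.

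\section{Conclusions and Future Work}

Momentum accelerates the matrix splitting method once each proximal sweep is followed by a linear back substitution. The gain compounds with that of over-relaxation, for every separable convex term. The resulting rate $\ell/k^4+\eta/k^2$ is optimal for deterministic sweep methods, and the fourth-root complexity extends to non-quadratic energies on general quasi-uniform meshes.

The improvement over $1/k^2$ depends on structure: for an arbitrary Gram matrix we guarantee only $O(\|R\|/k^2)$. As usual, the dimension in the lower bound grows with $k$. We have not optimized the constants, and we report no experiments.

Three questions remain. (i) Can a near-optimal ordering and sparse triangle be computed efficiently for a given matrix? (ii) Does Theorem \ref{thm:mesh} extend to adaptively refined meshes? (iii) What part of the speed-up survives for nonconvex terms such as the $\ell_0$ penalty?

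\end{document}
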